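\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Short Proof for the Size of the\\ Single-Deletion Double-Insertion Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
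A strand of DNA used for data storage may suffer deletions, insertions and
substitutions together, and the possible outcomes form its error ball.
Abbasian, Mirmohseni and Nasiri Kenari determined the size of the
single-deletion double-insertion ball by a long case analysis of intersections
of insertion spheres. We give a short proof of their theorem for every alphabet
size $q\ge2$ and length $n\ge2$, with a necessary tie-breaking convention when
$n=q=2$. One factorization lemma controls the intersections of two, three and
four spheres, and the only quoted result we use is the size of an insertion
sphere. The proof also yields an explicit formula, over every alphabet, in terms
of alternating segments and segments of period three. Finally, we give short
proofs of the same authors' formulas for the single-deletion double-substitution
and single-insertion single-substitution balls.
\end{abstract}

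\section{Introduction}
\IEEEPARstart{D}{igital} information can be written into synthetic DNA and
recovered by sequencing \cite{CGK}. The reader of such a memory typically sees
several copies of each strand, and each copy has its own errors. Recovering the
strand from these copies is an instance of Levenshtein's \emph{sequence
reconstruction problem} \cite{Lev1,Lev2}. A basic quantity in this setting is
the number of different outputs that one input can produce, that is, the size of
its error ball.

For insertions alone, or substitutions alone, this number is the same for all
inputs of a given length. For mixed errors it depends on the input. Sala and
Dolecek \cite{SD} found it for one deletion and one insertion, by writing the
ball as a union of insertion spheres and correcting for the overlaps. Abu-Sini
and Yaakobi \cite{AY} treated binary sequences with one deletion and several
substitutions, and with one insertion and one substitution. Abbasian, Mirmohseni
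and Nasiri Kenari \cite{AMN} obtained three $q$-ary formulas. Their main one is
for one deletion and two insertions. The other two are for one deletion and two
substitutions, and for one insertion and one substitution. More recently, Pi and
Zhang \cite{PZ} found the minimum ball size for any numbers of errors of the
three kinds.

The proof of the main theorem of \cite{AMN} applies inclusion-exclusion to the
double-insertion spheres around the single-deletion subsequences of the input.
Pairs of subsequences are classified by the notions of Type-A and Type-B
confusability \cite{CKNY,CKY}, extending the binary analysis of Ye \emph{et al.}
\cite{YLZG} and using the extremal intersection bounds of \cite{Lev2,SGSD}. The
Type-B pairs are then divided into patterns of run lengths. Triple intersections
take seven cases, two of which have eight subcases each.

In this paper we keep the inclusion-exclusion and remove the classification.
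Consider an output that lies in two of the spheres but does not contain the
input. We cut off a shortest prefix and a shortest suffix that contain certain
prescribed sequences. A length count leaves exactly one spare symbol, which lies
on the left, in the middle or on the right. Adding the three possibilities gives
the size of a pairwise intersection. A third sphere forces the spare symbol to
one side and determines the output. A fourth would force it to both sides, which
is impossible.

The three theorems below are due to \cite{AMN}, where the conclusions of our
Lemmas~\ref{lem:pair} and~\ref{lem:triple} also appear. Matching symbols as
early as possible, and sorting sequences by their first symbol, are standard
techniques; see, e.g., \cite{Lev2,PZ}. Our contribution is the single
factorization of Lemma~\ref{lem:factor} and the short deductions from it. We
also evaluate, for every $q$, two parameters for which \cite{AMN} has closed
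expressions only when $q=2$.

Section II fixes the notation. Section III proves the main theorem and then
makes it explicit. Sections IV and V, which are independent of Section III,
treat the two channels with substitutions. Section VI contains closing remarks.

\section{Definitions, Preliminaries and Existing Results}
\subsection{Definitions}
Let $\Sigma_q=\{0,\ldots,q-1\}$ with $q\ge2$. A sequence $\bx$ has length
$|\bx|$ and \emph{segments} $\bx_{[i,j]}=x_i\cdots x_j$, which are empty if
$j<i$. We say that $\bz$ \emph{contains} $\bx$, and write $\bx\preceq\bz$, if
$\bx$ is a subsequence of $\bz$, not necessarily a contiguous one. The indicator
of a statement $P$ is $\ind[P]$, and $a^+=\max(a,0)$.

\begin{Definition}
The \emph{insertion sphere} $\cI_t(\bx)$ consists of the sequences of length
$|\bx|+t$ that contain $\bx$. The \emph{Hamming ball} $\cH_t(\bx)$ consists of
the sequences $\bz$ of length $|\bx|$ at Hamming distance $d_H(\bx,\bz)\le t$.
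The \emph{error ball} $\cB_{t_1,t_2,t_3}(\bx)$ consists of the results of
applying to $\bx$ up to $t_1$ substitutions, exactly $t_2$ deletions and exactly
$t_3$ insertions.
\end{Definition}

\begin{Definition}
A \emph{run} is a maximal constant segment. Let $\om\in\Sigma_q^n$ have $\rho$
runs. Run $i$ has symbol $\sigma_i$ and length $\ell_i$, and occupies positions
$a_i,\ldots,b_i$. Shortening it by one symbol gives the sequence $\om^{(i)}$.
For $i<j$, the \emph{window} of the pair $(i,j)$ is $\om_{[b_i,a_j]}$.
\end{Definition}

The sequences $\om^{(1)},\ldots,\om^{(\rho)}$ are all the results of one
deletion. The windows are exactly the segments of length at least two whose
first two symbols differ and whose last two symbols differ.

\begin{Definition}
A sequence $\bv$ of length $m\ge2$ is \emph{alternating} if $v_1\ne v_2$ and
$\bv_{[1,m-2]}=\bv_{[3,m]}$.
\end{Definition}

\subsection{Preliminaries and Existing Results}
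We quote Levenshtein's formula (see \cite{Lev2}): for every sequence $\bx$,
\begin{equation}\label{eq:ins}
|\cI_t(\bx)|=\sum_{k=0}^{t}\binom{|\bx|+t}{k}(q-1)^k .
\end{equation}
We also use the following rule. It holds because the symbol $\alpha$ must be
matched either in $\bz$ or in $\bz'$:
\begin{equation}\label{eq:split}
\bx\alpha\bx'\preceq\bz\bz'
\quad\Longrightarrow\quad
\bx\alpha\preceq\bz\ \text{ or }\ \alpha\bx'\preceq\bz'.
\end{equation}
The next lemma is a form of the known description of common single-insertion
supersequences \cite{CKNY,YLZG,AMN}. The main theorem needs only the resulting
bound of two, which goes back to \cite{Lev2}.

\begin{Lemma}\label{lem:one}
Let $\bx\ne\by$ have length $m$, and let $f$ and $g$ be the first and last
positions where they differ. Then
\[
|\cI_1(\bx)\cap\cI_1(\by)|
=\ind[\bx_{[f+1,g]}=\by_{[f,g-1]}]+\ind[\bx_{[f,g-1]}=\by_{[f+1,g]}].
\]
\end{Lemma}
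\begin{IEEEproof}
Suppose that deleting position $k$ of $\bz$ gives $\by$ and deleting position
$l>k$ gives $\bx$. Then $k\le f\le g<l$, so $\bz_{[1,g]}=\bx_{[1,g]}$ and
$\bz_{[f+1,m+1]}=\by_{[f,m]}$. This determines $\bz$ and forces the first
condition. Conversely, under that condition
$\bx_{[1,g]}\by_{[g,m]}=\bx_{[1,f]}\by_{[f,m]}$ contains both sequences. The
case $l<k$ gives the second condition in the same way. The two candidates for
$\bz$ differ at position $f$.
\end{IEEEproof}

\section{The Single-Deletion Double-Insertion Ball Size}
Fix $n\ge2$ and $\om\in\Sigma_q^n$, and put $N=|\cI_1(\om)|=1+(n+1)(q-1)$.

\begin{Definition}\label{def:ABCD}
Let $A$, $B$ and $C$ count the pairs $i<j$ for which
$\cI_2(\om^{(i)})\cap\cI_2(\om^{(j)})$ has size $2N-2$, $N+2$ and $N+1$,
respectively. When $n=q=2$ the first two sizes coincide, and such a pair is
counted in $A$ only. Let $D$ count the triples $i<j<k$ for which
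$\cI_2(\om^{(i)})\cap\cI_2(\om^{(j)})\cap\cI_2(\om^{(k)})$ has size $N+1$.
\end{Definition}

\begin{Theorem}[{\cite[Theorem 2]{AMN}}]\label{thm:main}
For all $n,q\ge2$ and every $\om\in\Sigma_q^n$ with $\rho$ runs,
\[
|\cB_{0,1,2}(\om)|=\rho\binom{n+1}{2}(q-1)^2-(A-1)N+2A-2B-C+D .
\]
\end{Theorem}

\begin{Remark}
The convention for $n=q=2$ is not stated in \cite{AMN}, but it is needed. The
binary sequence $01$ has a ball of size $8$, and counting its one pair in both
$A$ and $B$ would give $6$.
\end{Remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The ball is the union of the spheres $\cI_2(\om^{(i)})$, each of which includes
$\cI_1(\om)$. Remove this common part and put
\[
\cE_i=\cI_2(\om^{(i)})\setminus\cI_1(\om).
\]
By \eqref{eq:ins}, $|\cE_i|=\binom{n+1}{2}(q-1)^2$. By Lemma~\ref{lem:pair}
below, two of these sets share $N-2$, $2$, $1$ or $0$ sequences. By
Lemma~\ref{lem:triple}, three share at most one and four share none.
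Inclusion-exclusion therefore gives
\[
|\cB_{0,1,2}(\om)|=N+\rho\binom{n+1}{2}(q-1)^2-\bigl((N-2)A+2B+C\bigr)+D,
\]
which is the stated formula.
\end{IEEEproof}

Both lemmas come from one factorization. Fix $i<j$ and write $\om=\bu\bv\bw$,
where $\bv=v_1\cdots v_m$ is the window of $(i,j)$. Thus $v_1\ne v_2$,
$v_{m-1}\ne v_m$, and
\[
\om^{(i)}=\bu\,\bv_{[2,m]}\,\bw,\qquad \om^{(j)}=\bu\,\bv_{[1,m-1]}\,\bw .
\]

\begin{Lemma}\label{lem:factor}
A sequence $\bz\in\Sigma_q^{n+1}$ lies in $\cE_i\cap\cE_j$ if and only if
$\bz=\bp\,v_2\,\by\,v_{m-1}\,\br$, where
\begin{itemize}
\item[(a)] $\bp$ contains $\bu$, but neither $\bu v_1$ nor $\bu v_2$;
\item[(b)] $\by$ contains both $\bv_{[1,m-2]}$ and $\bv_{[3,m]}$;
\item[(c)] $\br$ contains $\bw$, but neither $v_m\bw$ nor $v_{m-1}\bw$.
\end{itemize}
This factorization is unique.
\end{Lemma}
\begin{IEEEproof}
By (a), $\bp v_2$ must be the shortest prefix of $\bz$ containing $\bu v_2$. By
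(c), $v_{m-1}\br$ must be the shortest suffix containing $v_{m-1}\bw$. This
proves uniqueness.

Given $\bz\in\cE_i\cap\cE_j$, define $\bp$ and $\br$ in this way and write
$\bz=\bp v_2\bz'$. Then $\bp$ contains $\bu$ but not $\bu v_2$. Since
$\om^{(i)}\preceq\bz$, rule \eqref{eq:split} gives
$\bv_{[2,m]}\bw\preceq v_2\bz'$. Hence $\bp$ does not contain $\bu v_1$, for
otherwise $\om\preceq\bz$. This proves (a). As $v_1\ne v_2$, the prefix
$\bp v_2$ does not contain $\bu v_1$ either. Since $\om^{(j)}\preceq\bz$, rule
\eqref{eq:split} now gives $\bv_{[1,m-1]}\bw\preceq\bz'$. So the suffix
$v_{m-1}\br$ lies within $\bz'$, and by its minimality
$\bz'=\by v_{m-1}\br$ with $\bv_{[1,m-2]}\preceq\by$. The same argument, read
from right to left, gives (c) and $\bv_{[3,m]}\preceq\by$.

Conversely, (a)--(c) show that $\bz$ contains $\om^{(i)}$ and $\om^{(j)}$. If
$\bz$ contained $\bu\bv\bw$, then $v_1$ would be matched after $\bp v_2$ by (a),
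and $v_m$ before $v_{m-1}\br$ by (c). So $\by$ would contain $\bv$. This is
impossible, because $|\by|\le n-1-|\bu|-|\bw|=m-1$.
\end{IEEEproof}

The lengths of $\bp,\by,\br$ are at least $|\bu|,m-2,|\bw|$. These bounds add up
to $n-2$, whereas the lengths add up to $n-1$. Thus \emph{exactly one of the
three factors has a spare symbol}. We say that $\bz$ has type L, M or R for
$(i,j)$ according as this factor is the left, middle or right one.
Lemma~\ref{lem:factor} becomes the following list of $\cE_i\cap\cE_j$, which has
no repetitions:
\begin{equation}\label{eq:types}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
 &\bp&\by&\br\\ \hline
\mathrm L&\text{in }\cI_1(\bu)\setminus\{\bu v_1,\bu v_2\}
 &\bv_{[1,m-2]}=\bv_{[3,m]}&\bw\\
\mathrm M&\bu&\text{in }\cI_1(\bv_{[1,m-2]})\cap\cI_1(\bv_{[3,m]})&\bw\\
\mathrm R&\bu&\bv_{[1,m-2]}=\bv_{[3,m]}
 &\text{in }\cI_1(\bw)\setminus\{v_m\bw,v_{m-1}\bw\}
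\end{array}
\end{equation}
In particular, types L and R occur only when the window is alternating.

\begin{Lemma}\label{lem:pair}
If the window $\bv$ of $(i,j)$ is alternating, then $|\cE_i\cap\cE_j|=N-2$.
Otherwise
\[
|\cE_i\cap\cE_j|=|\cI_1(\bv_{[1,m-2]})\cap\cI_1(\bv_{[3,m]})|\le2 .
\]
\end{Lemma}
\begin{IEEEproof}
In the alternating case, by \eqref{eq:ins}, the three rows of \eqref{eq:types}
contribute
\[
\bigl((|\bu|+1)(q-1)-1\bigr)+\bigl((m-1)(q-1)+1\bigr)
+\bigl((|\bw|+1)(q-1)-1\bigr)=N-2 .
\]
Otherwise only row M occurs, and Lemma~\ref{lem:one} gives the bound.
\end{IEEEproof}

\begin{Lemma}\label{lem:triple}
For $i<j<k$, the set $\cE_i\cap\cE_j\cap\cE_k$ has one element if the windows of
$(i,j)$ and $(j,k)$ are both alternating, and is empty otherwise. No sequence
lies in four of the sets $\cE_1,\ldots,\cE_\rho$.
\end{Lemma}
\begin{IEEEproof}
Let $\bz\in\cE_i\cap\cE_j\cap\cE_k$. By (a) for the pair $(i,j)$, the sequence
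$\bz$ does not begin with $\bu v_1=\om_{[1,b_i]}$. But every sequence of type M
or R for $(j,k)$ begins with $\om_{[1,b_j-1]}$, and $b_j-1\ge b_i$. Together
with the mirror argument, this shows that
\begin{equation}\label{eq:LR}
\bz\text{ has type L for }(j,k)\text{ and type R for }(i,j).
\end{equation}
So both windows are alternating. If $\bz$ also lay in $\cE_l$ with $l>k$, then
\eqref{eq:LR} for the triple $j<k<l$ would give it type R for $(j,k)$, a
contradiction.

It remains to count the triple intersection. Having type L for $(j,k)$, the
sequence $\bz$ is determined by its left factor
$\bp\in\cI_1(\om_{[1,b_j-1]})$. Having type R for $(i,j)$, it begins with
$\om_{[1,b_i-1]}\sigma_{i+1}$. Since $\sigma_{i+1}\ne\omega_{b_i}$, rule
\eqref{eq:split} leaves the single candidate
\[
\bz=\underbrace{\om_{[1,b_i-1]}\,\sigma_{i+1}\,\om_{[b_i,b_j-1]}}_{\bp}\;
\om_{[b_j+1,a_k]}\,\sigma_{k-1}\,\om_{[a_k+1,n]} .
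\]
Conversely, let both windows be alternating. This $\bp$ does not begin with
$\om_{[1,b_j-1]}$, so the candidate appears in row L for $(j,k)$. It arises from
$\om$ by inserting $\sigma_{i+1}$ before position $b_i$, inserting
$\sigma_{k-1}$ after position $a_k$, and shortening run $j$. This description is
mirror symmetric, so the candidate also appears in row R for $(i,j)$.
\end{IEEEproof}

For $q=2$, the assertion about four sets is also a special case of
\cite[Theorem 4]{PGK}.

The proof of Theorem~\ref{thm:main} is now complete, and we turn to the values
of its parameters. List the maximal alternating segments of $\om$, all of length
at least two, from left to right. Let the $h$-th one be $\om_{[c_h,e_h]}$, of
length $s_h$. For $h<l$ we have $e_h\le c_l$, and we put
\[
\mu_{h,l}=(s_h-1)(s_l-1),\qquad
\pi_{h,l}=\ind[\omega_k=\omega_{k+3}\text{ for all }e_h-1\le k\le c_l-2].
\]
Thus $\pi_{h,l}=1$ means that $\om_{[e_h-1,c_l+1]}$ has period three, which
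holds vacuously when $e_h=c_l$. The expressions for $A$ and $D$ below are those
of \cite[Lemmas 7 and 9]{AMN} and are counted in the same way. For $q=2$,
expressions for $B$ and $C$ are given in \cite[Lemma 8]{AMN}.

\begin{Lemma}\label{lem:param}
For all $n,q\ge2$ and every $\om\in\Sigma_q^n$,
\begin{align*}
A&=\sum_h\binom{s_h}{2},&
B&=\sum_h\pi_{h,h+1}\,\mu_{h,h+1},\\
D&=\sum_h\binom{s_h}{3}+\sum_h\mu_{h,h+1},&
C&=\sum_h(1-\pi_{h,h+1})\,\mu_{h,h+1}+\sum_{l\ge h+2}\pi_{h,l}\,\mu_{h,l}.
\end{align*}
\end{Lemma}
\begin{IEEEproof}
Call two adjacent positions with different symbols a \emph{change}. Each change
lies in exactly one listed segment, and segment $h$ has $s_h-1$ changes. A
window is specified by its first and last changes, which may coincide. It is
alternating exactly when they lie in the same segment. With
Lemma~\ref{lem:pair}, this gives $A$.

For $h<l$, there are $\mu_{h,l}$ windows with first change in segment $h$ and
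last change in segment $l$. For such a window, Lemma~\ref{lem:pair} compares the
symbols $\omega_k$ with the symbols $\omega_{k+2}$. By maximality of the two
segments, the first difference is at $k=e_h-1$ and the last is at $k=c_l-1$. The
first condition of Lemma~\ref{lem:one} then says that $\om_{[e_h,c_l]}$ is
constant, that is, $l=h+1$. The second says that $\pi_{h,l}=1$. Hence
\[
|\cE_i\cap\cE_j|=\ind[l=h+1]+\pi_{h,l},
\]
which gives $B$ and $C$.

By Lemma~\ref{lem:triple}, $D$ counts the triples $i<j<k$ whose two windows are
alternating. No change lies between these windows, so they belong to the same
segment or to consecutive ones. Segment $h$ alone gives $\binom{s_h}{3}$
triples. For segments $h$ and $h+1$, the run $j$ is fixed and there are
$\mu_{h,h+1}$ choices of $i$ and $k$.
\end{IEEEproof}

When these values are substituted into Theorem~\ref{thm:main}, the sum
$\sum_h\mu_{h,h+1}$ cancels.

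\begin{Corollary}\label{cor:explicit}
For all $n,q\ge2$ and every $\om\in\Sigma_q^n$,
\[
|\cB_{0,1,2}(\om)|=N+\rho\binom{n+1}{2}(q-1)^2-(N-2)\sum_h\binom{s_h}{2}
+\sum_h\binom{s_h}{3}-\sum_{h<l}\pi_{h,l}\,\mu_{h,l}.
\]
\end{Corollary}

\begin{Example}\label{ex}
(i) For $q=2$ and $\om=01011010$, the segments are $0101$ and $1010$, and
$\pi_{1,2}=1$. The size is $10+252-96+8-9=165$, as in \cite[Example 3]{AMN}.

(ii) For $q=3$ and $\om=0120$, the segments are $01$, $12$ and $20$, and all
three $\pi_{h,l}$ equal $1$. The size is $11+160-27+0-3=141$. To check this
directly, count the sequences of length five containing none of $120$, $020$,
$010$, $012$. There are $32$ without a zero. The others consist of one block of
zeros between two sequences of the form $2\cdots21\cdots1$, and number
$\sum_{a+b\le4}(a+1)(b+1)=70$. Indeed $3^5-32-70=141$.
\end{Example}

\begin{Remark}
The list of patterns in \cite[Lemma 4]{AMN} omits the segments of period three
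that use three distinct symbols and have length at least four. In
Example~\ref{ex}(ii) it would make $\cE_1\cap\cE_4$ empty, whereas $12012$
contains $120$ and $012$ but not $0120$. The statement of
Theorem~\ref{thm:main} is unaffected, since its parameters are defined by the
actual intersection sizes.
\end{Remark}

\section{The Single-Deletion Double-Substitution Ball Size}
Here we count each sequence in the first Hamming ball that contains it. This
device is used for binary error balls in \cite{AY}, and we claim no novelty for
it. Expanding the following formula for $\rho=1,2,3,4$ and $\rho\ge5$ gives the
five cases stated in \cite{AMN}.

\begin{Theorem}[{\cite[Theorem 3]{AMN}}]
For all $n,q\ge2$ and every $\om\in\Sigma_q^n$ with $\rho$ runs,
\begin{align*}
|\cB_{2,1,0}(\om)|={}&1+(n-1)(q-1)
+\left(\binom{n-1}{2}+(\rho-1)\binom{n-2}{2}\right)(q-1)^2\\
&-(\rho-2)^+(n-3)(q-1)-(\rho-3)^+(q-2)-(\rho-4)^+ .
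\end{align*}
\end{Theorem}
\begin{IEEEproof}
The sequences $\om^{(k)}$ and $\om^{(k+1)}$ differ exactly at position $b_k$,
and these positions are distinct. For $\bz\in\Sigma_q^{n-1}$ put
$d_k=d_H(\bz,\om^{(k)})$. We count each member $\bz$ of the ball at the least
$i$ with $d_i\le2$. The index $i=1$ contributes
$|\cH_2(\om^{(1)})|=1+(n-1)(q-1)+\binom{n-1}{2}(q-1)^2$.

For $i\ge2$ we need $d_i=2$ and $d_{i-1}=3$. This says that $\bz$ differs from
$\om^{(i)}$ in exactly two positions, neither of which is $b_{i-1}$. There are
$\binom{n-2}{2}(q-1)^2$ such sequences. We must discard those for which the walk
$d_i,d_{i-1},\ldots,d_1$ returns to $2$.

The step from $d_{k+1}$ to $d_k$ depends only on $z_{b_k}$. It is $+1$ if $\bz$
agrees with $\om^{(i)}$ there, $-1$ for one other symbol, and $0$ for the
remaining $q-2$ symbols. So at most two steps differ from $+1$, and the steps up
to the first return are
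\[
(+1,-1),\qquad(+1,0,-1)\qquad\text{or}\qquad(+1,+1,-1,-1).
\]
These patterns require $i\ge3$, $i\ge4$ and $i\ge5$, respectively. The first
leaves one substitution free among $n-3$ positions, and the others locate both
substitutions. They therefore account for $(n-3)(q-1)$, $q-2$ and $1$ sequences.
Summing over $i$ proves the formula.
\end{IEEEproof}

\section{The Single-Insertion Single-Substitution Ball Size}
The last formula, whose binary case is due to \cite{AY}, follows from a
recursion on the first symbol.

\begin{Theorem}[{\cite[Theorem 4]{AMN}}]
For $q\ge2$ and every $\om\in\Sigma_q^n$ with run lengths
$\ell_1,\ldots,\ell_\rho$,
\[
|\cB_{1,0,1}(\om)|=1+(n+1)(q-1)
+\left(n^2-\sum_{j=1}^{\rho}\binom{\ell_j}{2}\right)(q-1)^2 .
\]
\end{Theorem}
\begin{IEEEproof}
For $n=0$ both sides equal $q$. Let $\om=\sigma_1\om'$. The first symbol of an
output $\alpha\bz$ either is the inserted symbol or comes from $\sigma_1$. For
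$\alpha=\sigma_1$, the possible $\bz$ therefore form the set
$\cH_1(\om)\cup\cB_{1,0,1}(\om')=\cB_{1,0,1}(\om')$. For each
$\alpha\ne\sigma_1$, they form the set $\cH_1(\om)\cup\cI_1(\om')$.

Both $\cH_1(\om)$ and $\cI_1(\om')$ have size $1+n(q-1)$. To find their
intersection, write $\om=\sigma_1^{\ell_1}\bw$. The sequence $\om$ contains
$\om'$, and so does the result of any substitution in its first run. A
substitution in $\bw$ gives $\sigma_1^{\ell_1}\bw'$ with $\bw'\ne\bw$. This does
not even contain $\bw$, because $w_1\ne\sigma_1$. So the intersection has size
$1+\ell_1(q-1)$, and
\[
|\cB_{1,0,1}(\om)|-|\cB_{1,0,1}(\om')|=(q-1)+(2n-\ell_1)(q-1)^2 .
\]
The claimed expression has the same increment, since
$(2n-1)-(\ell_1-1)=2n-\ell_1$. The theorem follows by induction on $n$.
\end{IEEEproof}

\section{Concluding Remarks}
We have reproved the three ball-size formulas of \cite{AMN} and made the
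single-deletion double-insertion formula explicit over every alphabet. For that
channel, all the required intersections are governed by the position of one
spare symbol. With $t$ insertions, the same prefix and suffix leave $t-1$ spare
symbols. For $t\ge3$ the middle factor can then be long enough to contain the
whole window, and such factors must be excluded. We have not carried out that
count.

\end{document}
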